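# Learning from Ranking Feedback: Minimax Regret at Every Noise Level via Adjacent Rank Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly offers at most $q$ items with features in $\mathbb R^d$, sees a noisy ranking of their linear utilities, and pays the average suboptimality of its offer. We determine the minimax regret up to logarithmic factors, jointly in $d$, $q$, the horizon $T$ and the ratio $S$ of utility range to noise. For the Plackett–Luce and Gaussian models it equals
$$\min\Big\{ST,\ \ S\Big(1+\frac dq\Big)+\min\Big\{\Big(\frac{Sd^2}{q}\Big)^{1/3}T^{2/3},\ \frac{Sd^2}{q}\Big\}+d\sqrt{\frac Tq}\Big\}.$$
This holds for every $q$ when items may be repeated, and for $q\le d$ when they may not. The algorithm does not need to know the noise law, and no term is exponential in $S$. The inner minimum disappears when the learner sees numerical scores. Rankings therefore force a $T^{2/3}$ phase and can cost a factor $d$ in regret, even though they identify a good item as quickly as scores do. For duels whose noise has polynomial tails of index $\alpha$, we also determine the minimax regret. The extra term then matters exactly when $\alpha>2$.

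## 1 Introduction

Evaluators are asked for rankings because their numerical scores are hard to calibrate. A ranking, however, discards the distances between items. When the noise is large, these distances can be recovered from how often the order flips. When the evaluator is accurate, the order almost never flips. This paper determines how much regret the missing distances cost.

**Problem setting** We use the model of Strachan et al. [2026]. Items have utilities $\langle\theta^*,x\rangle$ with $\|\theta^*\|_2\le S$. The learner offers an assortment and observes the order of its utilities after independent noise of unit scale has been added. Thus a large $S$ describes an accurate evaluator.

**Existing theoretical results** Strachan et al. [2026] prove regret $\tilde O(\dot\mu_{\min}^{-1}d\sqrt{T/q})$ for $q\le\sqrt d$ and a known noise law, and ask whether $q\le d$ can be reached. They also prove a lower bound $\Omega(d\sqrt{T/q})$ for multi-sets under Gaussian noise. The factor $\dot\mu_{\min}^{-1}$ between these bounds is $e^{\Theta(S)}$ for Plackett–Luce and $e^{\Theta(S^2)}$ for Gaussian noise. For Bradley–Terry duels, Ben Yahmed et al. [2026] obtain $\tilde O(d\sqrt T+e^{2S}d^3)$, whose leading term matches numerical rewards. These results leave open what happens before the horizon is exponential in $S$.

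**Approach** We avoid inverting the link function. Neighbours in a sorted list have nearly equal utility, so their difference is nearly orthogonal to $\theta^*$. We collect such differences until the item set splits into few cells of nearly constant utility, and then search among the cells. The lower bound exploits a fact that rankings cannot reveal: how far a group of losing items lies below the winner.

**Contributions** First, we find an $\varepsilon$-optimal item with $\tilde O(1+d/q+d^2/(q\varepsilon^2))$ rankings, where $S$ enters only logarithmically. Second, we prove the regret bound in the abstract, which includes the range $q\le d$ asked for by Strachan et al. Third, we prove a matching lower bound. For $q\le d$ and $S\ge\sqrt d$ there are five regimes, shown below without logarithms.

| Range of $qT$ | Minimax regret with rankings | Achievable with scores |
|---|---|---|
| up to $d$ | $ST$ | $ST$ |
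| $d$ to $S\sqrt d$ | $Sd/q$ | $Sd/q$ |
| $S\sqrt d$ to $Sd^2$ | $(Sd^2/q)^{1/3}T^{2/3}$ | $Sd/q+d\sqrt{T/q}$ |
| $Sd^2$ to $S^2d^2$ | $Sd^2/q$ | $Sd/q+d\sqrt{T/q}$ |
| beyond $S^2d^2$ | $d\sqrt{T/q}$ | $d\sqrt{T/q}$ |

At $qT=Sd^2$, the two columns differ by a factor $\min\{d,\sqrt S\}$.

**Notation** We write $\|x\|_V^2=x^\top Vx$ and use $\preceq$ for the Loewner order. The constants $c,C$ may depend on the constants in the noise assumptions, but on nothing else. In regret bounds, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(dqT(2+S))$. Throughout, $d,q\ge2$, $T\ge1$ and $S>0$.

## 2 Learning Framework

### 2.1 Feedback Model

The item set $\mathcal A$ is a known finite subset of the unit ball of $\mathbb R^d$. The utility is $f(x)=\langle\theta^*,x\rangle$, where $\|\theta^*\|_2\le S$ and $S$ is known. In round $t$ the learner offers a nonempty assortment $A_t=\{x_{t,i}\}$ of size at most $q$. It sees the order of the values $f(x_{t,i})+\zeta_{t,i}$, where the $\zeta_{t,i}$ are independent copies of a non-atomic random variable $\zeta$.

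We treat two variants together: **multi-sets with arbitrary $q$**, and **sets with $q\le d$**.

Let $\mu(t)=\mathbb P(\zeta-\zeta'\le t)$, where $\zeta'$ is an independent copy of $\zeta$. The upper bound needs only the following.

**Assumption 2.1.** There are known constants $0<c_-\le c_+$ with $c_-\min\{t,1\}\le\mu(t)-\frac12\le c_+t$ for all $t\ge0$.

The lower bound needs smoothness and light tails.

**Assumption 2.2.** For some $K\ge1$:

1. $\mathrm{KL}(\zeta+t\,\|\,\zeta)\le Kt^2$ for $|t|\le1$;
2. $\mathbb P(|\zeta|\ge t)\le Ke^{-t/K}$ for $t\ge0$.

**Example 2.1 (Gaussian and Plackett–Luce).** Standard Gaussian noise and standard Gumbel noise both satisfy these assumptions with $c_-=1/5$, $c_+=1/3$ and $K=2$. The divergences in item 1 are $t^2/2$ and $e^{-t}-1+t$, respectively. Gumbel noise gives the Plackett–Luce model.

### 2.2 From Rankings to Sorted Lists

The algorithm mostly uses rankings through the following interface.

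**Definition 2.3.** A list of items, possibly with repeats, is *$\eta$-sorted* if, for every $j$, the utility of its $j$th entry is within $\eta$ of the $j$th largest utility in the list. A *batch of tolerance $\eta$* has three steps.

1. The learner announces integers $n$ and $m$. The *size* of the batch is $nm$.
2. Unknown maps $\Pi_1,\dots,\Pi_n$ are fixed. Each rearranges every list of length $m$ into an $\eta$-sorted list.
3. The learner draws $n$ lists using fresh randomness and sees the image of the $k$th list under $\Pi_k$.

**Lemma 2.4.** Let Assumption 2.1 hold and let $Z\ge d$. Except with probability $\delta$, a batch of size at most $Z$ and tolerance $\eta$ can be simulated in
$$\Big(1+\frac Zq\,(1+\eta^{-2})\Big)\operatorname{polylog}(Z/\delta)$$
rounds, offering only listed items.

The proof, in Appendix A, runs a sorting network with majority votes.

### 2.3 Regret and the Minimax Rate

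Let $x^*$ maximise $f$ over $\mathcal A$. The regret and the minimax regret are
$$R_T=\mathbb E\sum_{t=1}^T\Big(f(x^*)-\frac1{|A_t|}\sum_{x\in A_t}f(x)\Big),\qquad R_T^*=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_{\|\theta^*\|_2\le S}R_T .$$
Put $D_1=1+d/q$ and $D_2=d^2/q$. For $r\ge1$, define
$$\mathfrak R_r=\min\Big\{ST,\ SD_1+\min\big\{(SD_2)^{1/3}T^{2/3},\ SD_2/r^2\big\}+\sqrt{D_2T}\Big\}.$$
Informally, $r$ is the largest utility gap whose size can be measured at an affordable cost. Theorems 3.4 and 3.6 together give our main result: under Assumptions 2.1 and 2.2,
$$R_T^*=\tilde\Theta(\mathfrak R_1).$$

## 3 Algorithm via Adjacent Rank Breaking and Analysis

We first optimise with sorted lists, then turn this into a regret bound, and finally prove the lower bound. Complete proofs are in the appendices.

### 3.1 Optimisation from Sorted Lists

Fix $\eta\in(0,S]$ and $\delta\in(0,1/2)$. For a large absolute constant $C_0$, set
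$$L=\Big\lceil C_0\log\frac{2dS}{\eta\delta}\Big\rceil,\qquad \lambda=\frac{\eta^2}{S^2},\qquad \gamma=\frac1{4L}.$$

**Theorem 3.1.** Let $\mathcal B\subseteq\mathcal A$ be nonempty and let $\Delta\ge CL^3\sqrt d\,\eta$. There is a procedure that uses $O(L^6)$ batches of items from $\mathcal B$, each of size $O(dL^3)$ and tolerance $\eta$. With probability at least $1-\delta$, it returns:

1. a partition of $\mathcal B$ into $e^{O(L^3)}$ cells, on each of which $f$ varies by at most $\Delta$;
2. an item $\hat x\in\mathcal B$ with $f(\hat x)\ge\max_{\mathcal B}f-\Delta$.

The regret bound needs three features of this theorem at once. The near-linear size gives the term $Sd/q$. The small number of batches lets us fill whole assortments. The amplification $\sqrt d$, which is the same as for $\eta$-accurate scores [Lattimore et al., 2020], gives the right dependence on the noise.

The main step is the following lemma.

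**Lemma 3.2.** There is a number $\Lambda=e^{O(L^2)}$ with the following property. Given disjoint nonempty sets $B_1,\dots,B_M\subseteq\mathcal A$, one can use $L$ batches of size $O(dL^2)$ to find a positive definite matrix $U$ such that, with probability at least $1-Le^{-L}$:

1. $\|\theta^*\|_U^2\le39\,d\eta^2$;
2. for at least $M/8$ indices $i$, some unit ball of $\|\cdot\|_{U^{-1}}$ contains at least $|B_i|/\Lambda$ points of $B_i$.

*Proof sketch of Lemma 3.2 and Theorem 3.1.* We maintain a well-spread distribution on pairs of items. Sorting short lists drawn from it and keeping adjacent pairs gives a new distribution with a smaller mean squared utility gap. We cannot learn that distribution, but we can estimate its second-moment matrix. Any well-spread distribution with about the same matrix serves equally well, so we choose one and repeat.

For the theorem, we measure a cell by the log-volume of an enclosing ellipsoid. Either a large piece of the cell has half this measure, and we split it off without any query, or Lemma 3.2 lowers the measure of the whole cell. A sieve then finds the best cell. □

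### 3.2 Algorithm for Regret Minimisation

**Proposition 3.3.** Let Assumption 2.1 hold, let $\mathcal B\subseteq\mathcal A$ be nonempty, and let $\varepsilon\in(0,S]$. Each routine below offers only items of $\mathcal B$, succeeds with probability at least $1-\delta$, and takes at most
$$(D_1+D_2/\varepsilon^2)\operatorname{polylog}\big(dS/(\varepsilon\delta)\big)$$
rounds.

1. $\mathrm{Select}(\mathcal B,\varepsilon)$ returns an $\varepsilon$-optimal item of $\mathcal B$.
2. For $\varepsilon\le1$, $\mathrm{Eliminate}(\mathcal B,\varepsilon)$ returns a subset of $\mathcal B$ that contains every maximiser and only $\varepsilon$-optimal items.

Selection needs only the order of utilities, so it works at every scale. Elimination must measure a gap, which explains the condition $\varepsilon\le1$.

**Algorithm 1** (radius $r=1$ unless stated otherwise; stop at the horizon)

Set $\delta=(2T)^{-2}$, $\ \varepsilon^\circ=(SD_2/T)^{1/3}$ and $\varepsilon_*=\max\{S/T,\sqrt{D_2/T}\}$.

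1. If $\varepsilon^\circ\ge r$, run $\mathrm{Select}(\mathcal A,\min\{\varepsilon^\circ,S\})$. Offer its output alone in all remaining rounds.
2. Otherwise, set $\mathcal A_{-1}=\mathcal A$. For $\ell=0,1,\dots$, let $\varepsilon_\ell=2^{-\ell}\min\{r,S\}$ and $\mathcal A_\ell=\mathrm{Eliminate}(\mathcal A_{\ell-1},\varepsilon_\ell)$. After the first phase with $\varepsilon_\ell\le\varepsilon_*$, offer one surviving item in all remaining rounds.

**Theorem 3.4.** Under Assumption 2.1, Algorithm 1 has regret $R_T=\tilde O(\mathfrak R_1)$.

For $q\le d$ we have $\mathfrak R_1=O((1+S)\,d\sqrt{T/q})$. Even this crude consequence replaces an exponential dependence on $S$ by a linear one.

**Proposition 3.5.** Suppose the learner sees the values $f(x_{t,i})+\zeta_{t,i}$, and the noise has known mean and satisfies Assumption 2.2. Then regret $\tilde O(\min\{ST,\ SD_1+\sqrt{D_2T}\})$ is achievable.

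### 3.3 Lower Bound

**Theorem 3.6.** Under Assumption 2.2, $R_T^*=\tilde\Omega(\mathfrak R_1)$, even if the learner knows the noise law.

*Proof sketch.* Take a hypercube of items with utilities in $[-r,r]$, and one further item of utility either $S/2$ or $r/2$. Suppose $r$ exceeds the noise by a logarithmic factor. The two cases then produce the same rankings until the learner finds a good vertex of the cube, which takes about $d^2/r^2$ plays of cube items. In the first case this search costs $SD_2/r^2$. In the second, skipping it costs $rT$. Optimising over $r$ gives the inner minimum in $\mathfrak R_1$. □

Heavy tails make large gaps measurable. For duels we can quantify this exactly.

**Theorem 3.7.** Let $q=2$ and $\alpha>0$. Suppose Assumption 2.1 and item 1 of Assumption 2.2 hold. Suppose also that, for $t\ge1$,
$$\mathbb P(|\zeta|\ge t)\le Kt^{-\alpha}\quad\text{and}\quad 1-\mu(t)\ge t^{-\alpha}/K .$$
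Then
$$R_T^*=\tilde\Theta\Big(\min\Big\{ST,\ Sd+\min\big\{(Sd^2)^{1/3}T^{2/3},\ Sd^{2\alpha/(\alpha+2)}\big\}+d\sqrt T\Big\}\Big).$$

Student noise with $\alpha$ degrees of freedom is an example. The inner minimum is absorbed by the other terms for all $d,S,T$ exactly when $\alpha\le2$.

## 4 Related Literature

**Rank breaking** Strachan et al. [2026] split all pairs of a ranking into independent matchings and fit a generalised linear model. Keeping only adjacent pairs gives inconsistent estimates when they are treated as duels [Azari Soufiani et al., 2013]. We treat adjacent pairs as approximate equalities instead.

**Duelling bandits** Saha [2021] established the $d\sqrt T$ rate for linear utilities at a fixed scale. Di et al. [2024] and Ben Yahmed et al. [2026] move the curvature constant into lower-order terms. Zhang et al. [2026] also study saturation of the link. Chen et al. [2025] give a sample complexity that is polynomial in the reward range. The mechanism behind our $T^{2/3}$ phase, in which informative actions are costly, is familiar from partial monitoring [Bartók et al., 2014].

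**Ranking feedback** Lee et al. [2025] bound the suboptimality gap under Plackett–Luce rankings, with a lower-order term that is exponential in the parameter norm. Alovisetti et al. [2026] study the recovery of a ranking under log-concave noise.

**Comparison queries** Kane et al. [2017] introduced the inference-dimension method, which infers unqueried labels from a sorted sample. Cohen-Addad et al. [2025] adapt it to optimise over $\mathcal A\subseteq\{0,1\}^d$ with $\tilde O(d\log|\mathcal A|)$ exact comparisons. They also use exact ties to learn directions orthogonal to the objective. The sieve in Appendix B.3 is a noise-tolerant version of theirs. Used alone, it would lose a factor $\log|\mathcal A|$, which can be of order $d$. The partition in Theorem 3.1 removes this loss.

## 5 Conclusion and Discussion

For $q\le d$, the minimax regret after $T$ rankings is, up to logarithms, $1/q$ times the minimax regret after $qT$ duels. This holds at every noise level and horizon. Rankings nevertheless fall short of scores, because the learner cannot tell how much its exploration costs.

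The result has three limitations. The powers of the logarithms are large. The algorithm searches over subsets of $\mathcal A$ and does not run in polynomial time. For distinct items and $q>d$, the lower bound still holds, but we obtain the upper bound only with $q$ replaced by $d$.

## A Simulating a Batch

*Proof of Lemma 2.4.* An assortment can hold $\lfloor q/2\rfloor$ pairs, and its ranking reveals the winner of each. Hence $Z$ prescribed pairs can each be compared $k$ times, with independent outcomes for each pair, in $O(1+Zk/q)$ rounds:

- With multi-sets, give every duel its own two positions.
- With sets, offer the union of $\lfloor q/2\rfloor$ pairs and repeat it $k$ times. Rounding up costs only a constant factor because $Z\ge d\ge q$.

The schedule does not depend on which items form the pairs.

Sort all lists in parallel with a sorting network of depth $D=O(\log^2Z)$ [Batcher, 1968]. Decide each comparator by a majority of $k=O((1+D^2/\eta^2)\log(ZD/\delta))$ duels, with $k$ odd. A similar use of networks appears in Ajtai et al. [2016].

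Draw all noise for these rounds in advance, indexed by round and position for multi-sets, and by round and item for sets. Each comparator is now a fixed function of its two inputs. *Correct* this function so that it returns the true order whenever the utilities differ by more than $\eta/D$.

An exact layer of the network is 1-Lipschitz in the maximum norm of the utility vector. A corrected layer differs from it by at most $\eta/D$. The corrected networks therefore output $\eta$-sorted lists on all inputs, and we take them as $\Pi_1,\dots,\Pi_n$. They do not depend on the learner's fresh randomness.

The inputs of a comparator are independent of the noise used to decide it. By Assumption 2.1, Hoeffding's inequality and a union bound, with probability at least $1-\delta$ no correction is needed on the inputs that actually occur. □

## B Proof of Theorem 3.1

Write $\theta=\theta^*$, and note that $\lambda\|\theta\|_2^2\le\eta^2$. If a step below is infeasible, or its stated budget is exceeded, the procedure stops with an arbitrary output.

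### B.1 Near Ties from Adjacent Pairs

We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.4]. If $Y_k$ are independent, centred, symmetric $d\times d$ matrices with $\|Y_k\|\le R$ and $\|\sum_k\mathbb EY_k^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

*Proof of Lemma 3.2.* For $x,y\in B_i$, put $\pi(x)=1/(M|B_i|)$ and $\omega(x,y)=1/(M|B_i|^2)$. Let $\omega$ vanish on all other pairs. For a probability measure $\nu$ on ordered pairs, define
$$W(\nu)=\mathbb E_\nu(x-y)(x-y)^\top,\qquad e(\nu)=\theta^\top W(\nu)\theta .$$

Set $s=128$, $m=2s/\gamma$ and $J=\{s,\dots,m-s\}$. Then $|J|\ge(1-\gamma)m\ge m/2$. Let $\Lambda_j=(4m/\gamma)^j$. Let $\mathcal N_j$ consist of the probability measures $\nu\le\Lambda_j\omega$ whose second marginal is at most $(1-\gamma)^{-2j}\pi$. Note that $(1-\gamma)^{-2L}\le2$, $\omega\in\mathcal N_0$ and $e(\omega)\le4S^2$.

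Suppose a measure $\nu\in\mathcal N_j$ is known, with $j<L$. We show that one batch yields, with probability at least $1-e^{-L}$, a known $\nu^+\in\mathcal N_{j+1}$ satisfying
$$e(\nu^+)\le\tfrac12e(\nu)+9\eta^2.\tag{1}$$

**Step 1: groups.** Let $\nu_1$ be the first marginal of $\nu$. Condition $\nu$ on its first coordinate lying in $\{x:\nu_1(x)\ge\gamma\pi(x)\}$, and call the result $\tilde\nu$. Then $\tilde\nu\le\nu/(1-\gamma)$, and its second marginal satisfies
$$\tilde\nu_2\le(1-\gamma)^{-2j-1}\pi\le2\pi .$$
For a retained $x\in B_i$, the conditional law $\tilde\nu(\cdot\mid x)$ is supported on $B_i$ and bounded by $\Lambda_j/(\gamma|B_i|)$.

A *group* $G=(x_0;y_1,\dots,y_m)$ is obtained by drawing $x_0$ from the first marginal of $\tilde\nu$, and then $y_1,\dots,y_m$ independently from $\tilde\nu(\cdot\mid x_0)$.

Announce a batch of $n=\lceil CdL\rceil$ lists of length $m$, and condition on its maps. Let $y_{(1)},\dots,y_{(m)}$ be the rearrangement of $y_1,\dots,y_m$ by $\Pi_k$. Let $\nu'$ be the law of $(y_{(a)},y_{(a+1)})$ for a random group and independent uniform $k\in\{1,\dots,n\}$ and $a\in J$. The learner does not know $\nu'$.

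**Step 2: $\nu'\in\mathcal N_{j+1}$.** Whatever the rearrangement, the second marginal of $\nu'$ is at most $(m/|J|)\tilde\nu_2\le(1-\gamma)^{-2j-2}\pi$. Likewise, for $x,y\in B_i$,
$$\nu'(x,y)\le\frac{m^2}{|J|}\,\mathbb P(y_1=x,\,y_2=y)\le2m\cdot2\pi(x)\cdot\frac{\Lambda_j}{\gamma|B_i|}=\Lambda_{j+1}\omega(x,y).$$
Pairs from different sets have probability zero.

**Step 3: $\nu'$ has smaller gaps.** Let $b_1\ge\dots\ge b_m$ be the utilities of $y_1,\dots,y_m$, and put $\Sigma=\sum_a(b_a-f(x_0))^2$. Considering the top $s$ and bottom $s$ values gives
$$b_s\le f(x_0)+\sqrt{\Sigma/s},\qquad b_{m-s+1}\ge f(x_0)-\sqrt{\Sigma/s}.$$
Consequently
$$\sum_{a\in J}(b_a-b_{a+1})^2\le(b_s-b_{m-s+1})^2\le4\Sigma/s .$$
Also $|f(y_{(a)})-f(y_{(a+1)})|\le b_a-b_{a+1}+2\eta$ and $\mathbb E\Sigma=m\,e(\tilde\nu)$. Therefore
$$e(\nu')\le\frac{8m}{s|J|}\,e(\tilde\nu)+8\eta^2\le\tfrac18e(\tilde\nu)+8\eta^2.\tag{2}$$

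**Step 4: estimating $W(\nu')$.** We sample by leverage, as in Spielman and Srivastava [2011]. Put
$$V=W(\tilde\nu)+\lambda I,\qquad w(G)=1+\frac1{md}\sum_{a=1}^m\|y_a-x_0\|_{V^{-1}}^2 .$$
The mean $\bar w$ of $w$ is known and at most $2$. Draw $G_1,\dots,G_n$ independently from the group law reweighted by $w/\bar w$, and submit their lists. Let $Z_k$ be the average over $a\in J$ of $(y_{(a)}-y_{(a+1)})(y_{(a)}-y_{(a+1)})^\top$ for the $k$th list. Then
$$\hat W=\frac1n\sum_k\frac{\bar w}{w(G_k)}Z_k$$
has mean $W(\nu')$.

Each entry of a list lies in at most two adjacent pairs, so
$$Z_k\preceq\frac8m\sum_a(y_a-x_0)(y_a-x_0)^\top .$$
The matrices $X_k=\frac{\bar w}{w(G_k)}V^{-1/2}Z_kV^{-1/2}$ are thus independent and positive semidefinite, with $\|X_k\|\le16d$ and $\mathbb EX_k\preceq8I$. Apply matrix Bernstein to $X_k-\mathbb EX_k$ with $R=16d$, $v=128dn$ and $t=n/16$. With probability at least $1-e^{-L}$,
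$$-V/16\preceq\hat W-W(\nu')\preceq V/16 .$$

**Step 5: choosing a substitute.** Let $\nu^+$ be any member of $\mathcal N_{j+1}$ with $W(\nu^+)\preceq\hat W+V/16$. One exists, namely $\nu'$. By (2),
$$e(\nu^+)\le e(\nu')+\tfrac18\big(e(\tilde\nu)+\eta^2\big)\le\tfrac14e(\tilde\nu)+9\eta^2 .$$
Since $e(\tilde\nu)\le2e(\nu)$, this proves (1).

**Conclusion.** After $L$ steps we have $\nu\in\mathcal N_L$ with $e(\nu)\le4S^22^{-L}+18\eta^2\le19\eta^2$. Put $U=2dW(\nu)+\lambda I$ and $\Lambda=4\Lambda_L$. The first claim follows.

Call a pair *close* if $\|x-y\|_{U^{-1}}\le1$. Since $\operatorname{tr}(U^{-1}W(\nu))\le1/2$, close pairs have $\nu$-mass at least $1/2$. Call $B_i$ *good* if one of its points is close to at least $|B_i|/\Lambda$ of its points. Close pairs in the other sets have $\omega$-mass at most $1/\Lambda$, hence $\nu$-mass at most $1/4$. Good sets therefore carry mass at least $1/4$. Each set carries at most $2/M$, so at least $M/8$ are good. □

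### B.2 A Partition into Few Cells

For $Q\succ0$ and $P\succeq0$, let
$$g_Q(P)=\log\det(Q+P)-\log\det Q=\log\det(I+P^{1/2}Q^{-1}P^{1/2}).$$
This quantity is nonnegative and nonincreasing in $Q$. It satisfies
$$g_Q(P+P')=g_Q(P)+g_{Q+P}(P'),\qquad \operatorname{tr}\big((Q+P)^{-1}P\big)\le g_Q(P)\le\operatorname{tr}(Q^{-1}P).\tag{3}$$

Define $\dim_{Q,\rho}(B)$ as the minimum of $g_Q(P)$ over all $P\succeq0$ and centres $z$ such that $\|x-z\|^2_{(Q+P)^{-1}}\le\rho$ for every $x\in B$. The minimum exists by compactness. It cannot increase when $Q$ or $\rho$ grows, or when $B$ shrinks.

**Lemma B.1.** Let $\rho\ge1$, $k>0$ and $Q'\succeq Q$. Suppose the uniform distribution on a nonempty $B'\subseteq B$ has covariance $\Gamma$ with $\operatorname{tr}(Q'^{-1}\Gamma)\le\gamma/2$. Then at least one of the following holds:

1. some $B''\subseteq B'$ has $|B''|\ge\gamma|B'|/3$ and $\dim_{Q,(1+2\gamma)\rho}(B'')\le k/2$;
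2. $\dim_{Q',\rho}(B)\le\dim_{Q,\rho}(B)-\gamma k/8$.

*Proof.* Put $t=k/(4\rho)$. Suppose first that $g_Q(t\Gamma)\le(1+\gamma)t\rho$, which is at most $k/2$. By (3), the mean squared distance of $B'$ from its centroid, in the norm of $(Q+t\Gamma)^{-1}$, is at most $(1+\gamma)\rho$. By Markov's inequality, a fraction at least $\gamma/(1+2\gamma)\ge\gamma/3$ of $B'$ has squared distance at most $(1+2\gamma)\rho$. This is case 1.

Otherwise, let $P$ attain $\dim_{Q,\rho}(B)$. Since $B'\subseteq B$, we have $\operatorname{tr}((Q+P)^{-1}\Gamma)\le\rho$. Monotonicity and (3) give
$$\begin{aligned}g_{Q'}(P)&\le g_{Q'}(t\Gamma)+g_{Q'+t\Gamma}(P)\\&\le\tfrac12\gamma t+g_{Q+t\Gamma}(P)\\&=\tfrac12\gamma t+g_Q(P)+g_{Q+P}(t\Gamma)-g_Q(t\Gamma)\\&\le\tfrac12\gamma t\rho+g_Q(P)+t\rho-(1+\gamma)t\rho\\&=g_Q(P)-\gamma k/8 .\end{aligned}$$
The matrix $P$ remains feasible for $Q'$, so case 2 holds. □

*Proof of Theorem 3.1, part 1.* Replace $\mathcal B$ by a maximal $(\eta/S)$-separated subset. It has at most $(1+2S/\eta)^d\le e^{dL}$ points. At the end, each omitted item joins the cell of a nearest retained item. This adds at most $2\eta$ to the variation of $f$ on a cell.

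Let $k_j=dL2^{-j}$ and $\rho_j=(1+2\gamma)^j$ for $0\le j\le H:=\lceil\log_2(dL)\rceil$. Then $H\le L$ and $\rho_H\le2$. At the start of level $j$, every cell will satisfy $\dim_{Q,\rho_j}\le k_j$. Initially there is one cell and $Q=\lambda I$. The choice $P=I$, $z=0$ shows that the condition holds for $j=0$.

At level $j<H$, declare all cells *open*. Alternate the following steps until no open cell remains.

- **Split.** While some open cell $B$ has a subset $B''$ with $|B''|\ge\gamma|B|/(3\Lambda)$ and $\dim_{Q,\rho_{j+1}}(B'')\le k_{j+1}$, remove $B''$ from $B$ and make it a cell of level $j+1$. Discard empty cells.
- **Query.** If open cells remain, apply Lemma 3.2 to them and replace $Q$ by $Q'=Q+(2/\gamma)U$.

Since $Q$ only grows, a cell that has been split off keeps its dimension bound.

*Number of cells.* Each split removes a fraction at least $\gamma/(3\Lambda)$ of what remains. One cell therefore produces at most $1+3\Lambda dL/\gamma=e^{O(L^2)}$ cells of the next level. The number $M_j$ of cells at level $j$ is thus $e^{O(L^3)}$.

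*Number of queries.* Let $\Phi$ be the sum of $\dim_{Q,\rho_j}(B)$ over the open cells. Consider a successful query on $M$ open cells. At least $M/8$ of them have a subset $B'$ of relative size at least $1/\Lambda$ inside a unit ball of $\|\cdot\|_{U^{-1}}$. The covariance of such a subset satisfies $\operatorname{tr}(Q'^{-1}\Gamma)\le\gamma/2$.

Case 1 of Lemma B.1 is excluded because splitting had finished. Hence $\Phi$ drops by at least $M\gamma k_j/64\ge\gamma\Phi/64$. Splitting never increases $\Phi$.

Before any query we have $\Phi>k_j/2$, since a cell of dimension at most $k_j/2$ would have been split off whole. At the start of the level, $\Phi\le M_jk_j$. The level therefore makes at most $1+(64/\gamma)\log(2M_j)=O(L^4)$ queries. Altogether there are $O(L^5)$ queries, or $O(L^6)$ batches.

*Accuracy.* Each query adds at most $78d\eta^2/\gamma$ to $\|\theta\|_Q^2$, so finally $\|\theta\|_Q^2=O(L^6d\eta^2)$. Each final cell has a feasible pair $(P,z)$ with $g_Q(P)\le1$. This implies $Q+P\preceq eQ$, so $\|x-z\|_{Q^{-1}}^2\le2e$ on the cell. By Cauchy–Schwarz, $f$ varies on the cell by $O(L^3\sqrt d\,\eta)$.

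The total failure probability is $O(L^6)e^{-L}\le\delta/2$. □

### B.3 Searching Among the Cells

We use the elliptical potential argument [Abbasi-Yadkori et al., 2011]. Let $V_1=\lambda I$ and $V_{i+1}=V_i+h_ih_i^\top$. Suppose $\|h_i\|_2\le2$ and $\|h_i\|_{V_i^{-1}}>1$ for all $i\le k$. Each step at least doubles the determinant, so comparing with the trace gives
$$2^k\le\Big(1+\frac{4k}{\lambda d}\Big)^d,\qquad\text{and hence}\qquad k<dL.\tag{4}$$

For a sequence $z=(z_1,z_2,\dots)$ of items, put $V_k=\lambda I+\sum_{i<k}(z_{i+1}-z_i)(z_{i+1}-z_i)^\top$. Its *shadow* is
$$E(z)=\bigcup_k\{x:\|x-z_k\|_{V_k^{-1}}\le1\}.$$
The empty sequence has empty shadow. Call a sequence *short* if its length is at most $dL$.

**Lemma B.2.**

1. Every nonempty list has a short subsequence that starts with its first entry and whose shadow contains the list.
2. If $z$ is a short subsequence of an $\eta$-sorted list, then $f\le f(z_1)+5\sqrt{dL}\,\eta$ on $E(z)$. If $z$ is a short subsequence of the reversed list, then $f\ge f(z_1)-5\sqrt{dL}\,\eta$ on $E(z)$.
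3. Draw $m=\lceil CdL^2\rceil$ independent uniform points from a finite set $\mathcal P$. With probability at least $1-e^{-L}$, the following holds for all short sequences $z,z'$ of sample points: if $E(z)\cup E(z')$ contains the sample, then it contains at least half of $\mathcal P$.

*Proof.* For part 1, scan the list. With $z_1,\dots,z_k$ chosen, append the current entry $y$ exactly when $\|y-z_k\|_{V_k^{-1}}>1$. The result is short by (4).

For part 2, there are $b_1\ge b_2\ge\cdots$ with $|f(z_i)-b_i|\le\eta$. If $\|x-z_k\|_{V_k^{-1}}\le1$, then
$$f(x)-f(z_k)\le\|\theta\|_{V_k}\le\eta+\Big(\sum_{i<k}(b_i-b_{i+1})^2\Big)^{1/2}+2\eta\sqrt k\le\eta+b_1-b_k+2\eta\sqrt{dL}.$$
Now use $f(z_k)\le b_k+\eta$ and $b_1\le f(z_1)+\eta$. For the reversed list, replace $\theta$ by $-\theta$.

Part 3 is the compression argument of Littlestone and Warmuth [1986]. There are at most $(m+1)^{2dL}$ choices for the indices of $z$ and $z'$. Fix one and condition on the points at those indices. If the two shadows cover less than half of $\mathcal P$, they contain all other sample points with probability at most $2^{-(m-2dL)}$. A union bound finishes the proof, since $\log d\le L$. □

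*Proof of Theorem 3.1, part 2.* Let $\mathcal P$ contain one representative of each cell. Repeat the following until $\mathcal P$ is empty: sort a sample as in Lemma B.2(3), extract $z$ by Lemma B.2(1), record $z_1$, and delete $E(z)$ from $\mathcal P$.

With probability at least $1-\delta/2$, this ends after $O(L^3)$ repetitions. The best representative is deleted at some point, so by Lemma B.2(2) some recorded item is worse than it by at most $5\sqrt{dL}\,\eta$. Sort the recorded items and return the first. Its gap is at most the variation within a cell plus $5\sqrt{dL}\,\eta+\eta$, which is at most $\Delta$. □

## C Regret Analysis

*Proof of Proposition 3.3.* Put $\Delta=c_-\varepsilon/(8c_+)$. Choose $\eta=\Delta/(\sqrt d\,\operatorname{polylog}(dS/(\varepsilon\delta)))$ small enough for Theorem 3.1. By Lemma 2.4, each batch takes $D_1+D_2/\varepsilon^2$ rounds, up to logarithmic factors. We divide $\delta$ among the polylogarithmically many steps. This gives Select.

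For Eliminate, start from the cells and the item $\hat x$ of Theorem 3.1.

*Gap test.* For an item $y$, let $G=f(\hat x)-f(y)$. Estimate $\mu(G)-\frac12$ to within $c_+\Delta$ using $\varepsilon^{-2}$ duels, up to logarithmic factors. If $y=\hat x$, use the value $0$. Call $y$ *low* if the estimate is at least $4c_+\Delta$, and *high* otherwise. Assumption 2.1 and $\varepsilon\le1$ give
$$\text{low}\ \Rightarrow\ G\ge3\Delta,\qquad\text{high}\ \Rightarrow\ G\le5\varepsilon/8.\tag{5}$$
The test fits the budget in both variants. Multi-sets allow $\lfloor q/2\rfloor$ of these duels per round, and for sets we have $D_2\ge1$.

*Classifying the cells.* Let $\mathcal P$ contain one representative of each cell. Sort a sample from $\mathcal P$ as in Lemma B.2(3), obtaining $y_1,\dots,y_m$. Regard position $0$ as high and position $m+1$ as low. Binary search with $O(\log m)$ gap tests finds an $i$ such that position $i$ is high and position $i+1$ is low.

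Apply Lemma B.2(1) to $(y_{i+1},\dots,y_m)$ and to $(y_i,\dots,y_1)$, obtaining $z$ and $z'$. An empty list gives an empty sequence. By Lemma B.2(2) and (5):

- A cell whose representative lies in $E(z)$ has all utilities at most $f(\hat x)-\Delta$. Discard it.
- Any other cell whose representative lies in $E(z')$ has all gaps at most $5\varepsilon/8+3\Delta\le\varepsilon$. Keep it.

Remove these representatives from $\mathcal P$ and repeat. By Lemma B.2(3), all cells are classified after $O(L^3)$ repetitions. Return the union of the kept cells. □

Theorem 3.4 is the case $r=1$ of the next lemma.

**Lemma C.1.** Let $r\ge1$. Suppose Select and Eliminate have the guarantees of Proposition 3.3, with Eliminate available for all $\varepsilon\le\min\{r,S\}$. Then Algorithm 1 with radius $r$ has regret $\tilde O(\mathfrak R_r)$.

*Proof.* Regret is always at most $2ST$. There are at most $2+\log_2T$ calls, so failures contribute $O(S)$. Every accuracy $\varepsilon$ used satisfies $S/\varepsilon\le\max\{S,2T\}$, so the logarithms are of the permitted form.

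Suppose $\varepsilon^\circ\ge r$. The inner minimum in $\mathfrak R_r$ then equals $\varepsilon^\circ T=SD_2/(\varepsilon^\circ)^2$. If $\varepsilon^\circ>S$, the bound $2ST$ suffices. Otherwise the regret is at most
$$\tilde O\big(SD_1+SD_2/(\varepsilon^\circ)^2\big)+\varepsilon^\circ T .$$

Suppose $\varepsilon^\circ<r$. The inner minimum then equals $SD_2/r^2$. If $r\le S$, phase $0$ costs $\tilde O(SD_1+SD_2/r^2)$. If $r>S$, it costs
$$\tilde O\big(SD_1+\min\{ST,D_2/S\}\big)=\tilde O\big(SD_1+\sqrt{D_2T}\big).$$
In a phase $\ell\ge1$, every offered item has gap at most $2\varepsilon_\ell$, and $\varepsilon_\ell>\varepsilon_*/2$. These phases together cost
$$\sum_{\ell\ge1}\tilde O\big(\varepsilon_\ell D_1+D_2/\varepsilon_\ell\big)=\tilde O(SD_1+D_2/\varepsilon_*)=\tilde O\big(SD_1+\sqrt{D_2T}\big).$$
The remaining rounds cost at most $\varepsilon_*T\le S+\sqrt{D_2T}$. □

*Proof of Proposition 3.5.* This is standard phased elimination. Start from $V=\lambda I$. While an active item has $\|x\|_{V^{-1}}>1$, select it and add $xx^\top$ to $V$. By (4), fewer than $dL$ items are selected, and they are distinct.

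Estimate each of their utilities to within $\eta$ from $\tilde O(1+\eta^{-2})$ scores. The ridge estimate then satisfies $\|\hat\theta-\theta^*\|_V\le\eta+\sqrt{dL}\,\eta$, which bounds its error on every active item. Taking $\eta=\varepsilon/(\sqrt d\,\operatorname{polylog})$ implements Eliminate for every $\varepsilon\le S$. Now run step 2 of Algorithm 1 with $r=\infty$, and apply the case $r>S$ above. □

## D Lower Bound

We prove Theorem 3.6 for multi-sets, which also covers sets. Let $p=d-1$, let $e_0$ be the first basis vector, and put
$$\mathcal C=\{0\}\times\{\pm p^{-1/2}\}^p,\qquad\mathcal A=\mathcal C\cup\{e_0\}.$$
All instances have the form $\theta^*=he_0+rv$, with $v$ uniform on $\mathcal C$. Below, $Y$ denotes a set of observations together with the learner's random seed.

**Two information bounds.** For a fixed $x$ in the unit ball, $\mathbb Ee^{\beta\langle v,x\rangle}\le e^{\beta^2/(2p)}$. Let $X_1,\dots,X_k$ be functions of $Y$ with values in the unit ball. As in Russo and Zou [2016], the Donsker–Varadhan inequality gives
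$$\beta\,\mathbb E\max_i\langle v,X_i\rangle\le I(v;Y)+\log k+\frac{\beta^2}{2p}.$$
Optimising over $\beta>0$,
$$\mathbb E\max_i\langle v,X_i\rangle\le\sqrt{2\,(I(v;Y)+\log k)/p}.\tag{6}$$

Next, suppose $Y$ contains all noisy utilities from a run with at most $n$ plays of cube items, and suppose $2r\le p$. Flipping one coordinate of $v$ changes the utility of each cube item by $2r/p$ and leaves that of $e_0$ unchanged. By the chain rule, the two laws of $Y$ have divergence at most $nK(2r/p)^2$. The coordinates of $v$ are independent, so
$$I(v;Y)\le\sum_jI(v_j;Y\mid v_{-j})\le4Knr^2/p.\tag{7}$$

**The term $SD_1$.** Take $\theta^*=Sv$. The first $t$ rankings carry information at most $tq\log q$. If $t\le p/(8q\log q)$, apply (6) to the average item of round $t+1$. That round has expected regret at least $S/2$. Hence
$$R_T^*\ge c\min\{ST,\ SD_1/\log q\}.\tag{8}$$
The case $t=0$ also gives $R_T^*\ge S/2$.

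**The term $\sqrt{D_2T}$.** Take $\theta^*=rv$ with $r=\min\{S,\ p/\sqrt{32KqT}\}$. By (7), $I(v;Y)\le p/8$. By (6), every round has expected regret at least $r/2$. Hence
$$R_T^*\ge c\min\{ST,\sqrt{D_2T}\}.\tag{9}$$

**The ordinal term.** Put $r_0=8K\log(8KqT)$. We claim that
$$R_T^*\ge c\min\{rT,\ SD_2/r^2\}\qquad\text{for }r_0\le r\le S/4.\tag{10}$$

Let $n=\lfloor c_1p^2/r^2\rfloor$ for a small constant $c_1$, and let $p_0$ be a large constant. If $n=0$ or $p<p_0$, then $SD_2/r^2=O(S)$, and (10) follows from $R_T^*\ge S/2$. Otherwise $2r\le p$. Consider the two parameters
$$\theta^+=\tfrac S2e_0+rv,\qquad\theta^-=\tfrac r2e_0+rv .$$
Both have norm at most $S$. Run the learner on both with the same $v$, the same seed, and the same noise for each round and position.

In the $\theta^+$ run, let $\tau$ be the first round whose assortment brings the number of cube plays above $n$. Put $\tau=\infty$ if there is no such round up to $T$.

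Under $\theta^+$, each cube play costs at least $S/(4q)$. If $\mathbb P(\tau\le T)\ge1/2$, the regret is at least $(n+1)S/(8q)\ge cSD_2/r^2$, which proves (10).

Suppose instead that $\mathbb P(\tau=\infty)>1/2$. Define two events in the $\theta^+$ run:

- $F_1$: every cube item $x$ played before $\tau$ has $\langle v,x\rangle\le1/4$.
- $F_2$: in every round before $\tau$ that contains a cube item, all noise variables have modulus below $r/8$.

The rounds before $\tau$ contain at most $n\le p^2$ cube plays. Apply (6) and (7) to these items, padded with zero vectors to a list of length $n+1$. Their maximum correlation with $v$ is nonnegative, and its mean is at most
$$\sqrt{8Kc_1+2\log(p^2+1)/p}\le1/32 .$$
Markov's inequality gives $\mathbb P(F_1)\ge7/8$. The tail bound gives $\mathbb P(F_2)\ge1-qTKe^{-r/(8K)}\ge7/8$.

The event $F_1\cap F_2\cap\{\tau=\infty\}$ thus has probability at least $1/4$. On it, the two runs coincide, by induction over rounds. Indeed, in a round containing a cube item, every copy of $e_0$ has noisy utility above $3r/8$ in both runs, and every cube item has noisy utility below $3r/8$. The order among cube items is the same in both runs, as is the order among copies of $e_0$.

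On this event every offered item has $\theta^-$-utility at most $r/2$, while the item $v$ has utility $r$. The expected regret under $\theta^-$ is therefore at least $rT/8$. This proves (10).

**Combining the bounds.** If $S\ge4r_0$, apply (10) at the point of $[r_0,S/4]$ nearest to $(SD_2/T)^{1/3}$. This gives
$$R_T^*\ge c\min\big\{ST,\ (SD_2)^{1/3}T^{2/3},\ SD_2/r_0^2\big\}.\tag{11}$$
If $S<4r_0$, then $\min\{ST,SD_2/r_0^2\}\le(S/r_0)\sqrt{D_2T}\le4\sqrt{D_2T}$, so (11) follows from (9).

Finally, (8), (9) and (11) give
$$R_T^*\ge\frac{c\,\mathfrak R_{r_0}}{\log q}\ge\frac{c\,\mathfrak R_1}{r_0^2\log q}.\qquad\square$$

## E Polynomial Tails

*Proof of Theorem 3.7.* Put $r_\alpha=d^{2/(\alpha+2)}$. For $q=2$, the stated rate equals $\mathfrak R_{r_\alpha}$ up to constants.

**Upper bound.** By Lemma C.1, it suffices to implement Eliminate for $1<\varepsilon\le r_\alpha$. Only the gap test needs to change. Take $\Delta=\varepsilon/\kappa$ for a large constant $\kappa\ge8$.

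The tail bound implies $1-\mu(t)\le2K(t/2)^{-\alpha}$ for $t\ge2$. Suppose first that $\varepsilon\ge\kappa$, and put $\beta=(3\Delta)^{-\alpha}/K$. An item with $G<3\Delta$ beats $\hat x$ with probability at least $\beta$. For $\kappa$ large enough, an item with $G>5\varepsilon/8$ does so with probability at most $\beta/4$.

Call an item low if it differs from $\hat x$ and its observed winning frequency is below $\beta/2$. By the multiplicative Chernoff bound, $\tilde O(\varepsilon^\alpha)$ duels give (5). This fits the budget, because $\varepsilon^\alpha\le d^2/\varepsilon^2$ for $\varepsilon\le r_\alpha$. For $1<\varepsilon<\kappa$, run Eliminate at accuracy $1$, which costs only a constant factor more.

**Lower bound.** Repeat Appendix D with $r_0=8r_\alpha$. Light tails were used only to bound $\mathbb P(F_2^c)$. At most $n$ rounds before $\tau$ contain a cube item. Each is identified before its two noise variables are drawn. Hence, for $r\ge r_0$ and small $c_1$,
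$$\mathbb P(F_2^c)\le2nK(8/r)^\alpha\le\frac{2c_1K\,8^\alpha d^2}{r^{\alpha+2}}\le\frac18 .$$
The rest of the argument gives $R_T^*\ge c\,\mathfrak R_{r_\alpha}$. □
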